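# Tseng's self-adaptive splitting algorithm needs summable step size increments in $\ell_p$, $L_p[0,1]$ ($1<p<2$) and related Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Tseng's splitting algorithm in a 2-uniformly convex and uniformly smooth Banach space $E$, with an adaptive step size that may grow by at most $\theta_n$ at iteration $n$. The known convergence theorem assumes $\sum\theta_n<\infty$. We prove that this assumption cannot be weakened at all when a non-Hilbert space of the form $\ell_r(X)$ is finitely representable in $E$. This includes $\ell_p$ and $L_p[0,1]$ for $1<p<2$. In such a space, for every non-summable sequence $\{\theta_n\}$, there is a solvable monotone inclusion on which the iterates tend to infinity in norm. This happens even if the step sizes are capped and the forward operator is the Lipschitz gradient of a convex function. In Hilbert spaces and in finite-dimensional spaces, by contrast, some non-summable sequence gives weak convergence on all solvable problems. Consequently, summability can be weakened in $\ell_2(X)$ if and only if $X$ is a Hilbert space.

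**Keywords:** maximal monotone operator; Banach space; Tseng's splitting algorithm; self-adaptive step size; finite representability

**Mathematics Subject Classification:** 47H05, 47J25, 46B07, 46C15

## 1. Introduction

Let $E$ be a real Banach space, let $A:E\to E^*$ be monotone and $L$-Lipschitz continuous, and let $B:E\to2^{E^*}$ be maximal monotone. We are concerned with the *monotone inclusion problem*
$$\text{find } z\in E \text{ such that } 0\in(A+B)z. \tag{1.1}$$
Variational inequalities and composite convex minimization problems are special cases.

For a Hilbert space, Tseng [18] proposed the iteration
$$y_n=(I+\lambda_nB)^{-1}(x_n-\lambda_nAx_n),\qquad x_{n+1}=y_n-\lambda_n(Ay_n-Ax_n). \tag{1.2}$$
If (1.1) is solvable, it converges weakly when the step sizes stay in a compact subinterval of $(0,1/L)$. Shehu [15] carried the method over to 2-uniformly convex and uniformly smooth spaces, in the form
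$$y_n=(J+\lambda_nB)^{-1}(Jx_n-\lambda_nAx_n),\qquad x_{n+1}=J^{-1}\big(Jy_n-\lambda_n(Ay_n-Ax_n)\big), \tag{1.3}$$
where $J$ is the normalized duality mapping. His step sizes require either the constant $L$ or a linesearch.

Yang, Cholamjiak and Sunthrayuth [21] avoided both requirements. They combined (1.3) with the non-monotone rule
$$\lambda_{n+1}=\min\Big\{\frac{\mu\|x_n-y_n\|}{\|Ax_n-Ay_n\|},\ \lambda_n+\theta_n\Big\}, \tag{1.4}$$
which Liu and Yang [9] had used for variational inequalities. Under the condition
$$\sum_{n=1}^\infty\theta_n<\infty, \tag{1.5}$$
they showed that the iterates are bounded, and that they converge weakly if $J$ is weakly sequentially continuous. The increments $\theta_n$ let the step size recover after it has been reduced. In [21, Example 5.1], the barely summable choice $\theta_n=100/n^{1.1}$ roughly halves the number of iterations of this method.

Conditions of the form (1.5) remain standard for rules of this type; see [5, 16, 19] for recent instances. Other iterations, such as those in [10, 14], allow unlimited recovery of the step size in Euclidean spaces. This suggests that (1.5) might be only a convenience of the proof, and leads to the following question.

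*Can (1.5) be weakened in the Banach spaces for which (1.3)–(1.4) was designed?*

We show that in the classical spaces it cannot. Let $E$ be 2-uniformly convex and uniformly smooth.

- Suppose that some non-Hilbert space $\ell_r(X)$ is finitely representable in $E$. Then for **every** nonnegative sequence with $\sum\theta_n=\infty$, there is a solvable problem (1.1) on which $\|x_n\|\to\infty$ (Theorem 3.7). Neither a small $\mu$ nor a cap on the step sizes prevents this. Hence (1.5) is necessary and sufficient for the iterates to be bounded on all solvable problems (Theorem 3.8).
- If $E$ is a Hilbert space or is finite-dimensional, then (1.5) is not necessary (Theorem 3.11).

Thus the need for (1.5) depends on the geometry of the norm. It is present in $\ell_p$ for every $p\in(1,2)$ and absent for $p=2$. It is also present in spaces arbitrarily close to $\ell_2$ that satisfy all the hypotheses of [21, Theorem 3.4]. We know of no earlier published result showing that (1.5) is necessary.

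The main difficulty is that $\sum\theta_n$ may diverge arbitrarily slowly. A harmful step then comes only after an arbitrarily long run of harmless ones, and it can do damage only if the residual is still large at that moment. In a Hilbert space, the residuals of the proximal point algorithm decrease [4]. We use the nonlinearity of the duality mapping to construct proximal point orbits that move slowly for any prescribed time and then speed up.

The device of prescribing an orbit and extending the operator afterwards goes back to Genel and Lindenstrauss [8]; see also [3]. We also use the relative error view of Tseng's step, due to Solodov and Svaiter [17].

Section 2 collects definitions and known facts. The main results are proved in Section 3 and applied to concrete spaces in Section 4.

## 2. Preliminaries

We write $\langle x,f\rangle=f(x)$ for $x\in E$ and $f\in E^*$. The space $E$ is *2-uniformly convex* if its modulus of convexity is bounded below by a positive multiple of $\epsilon^2$.

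Let $E$ be uniformly convex and uniformly smooth. The normalized duality mapping $J$ is the derivative of $\frac12\|\cdot\|^2$. It is a homeomorphism of $E$ onto $E^*$, it is uniformly continuous on bounded sets, and $J(tx)=tJx$ for $t\in\mathbb R$ (see [6]). As in [1], put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

**Lemma 2.1.** [20] *Let $E$ be 2-uniformly convex and uniformly smooth. There are constants $0<c\le1\le\kappa$ such that, for all $x,y\in E$ and $f,g\in E^*$,*
$$\phi(x,y)\ge c\|x-y\|^2,\qquad \langle x-y,Jx-Jy\rangle\ge c\|x-y\|^2, \tag{2.1}$$
$$\|f+g\|^2\le\|f\|^2+2\langle J^{-1}f,g\rangle+\kappa\|g\|^2. \tag{2.2}$$

**Lemma 2.2.** [2] *Let $E$ be as in Lemma 2.1. Every monotone subset of $E\times E^*$ is contained in the graph of a maximal monotone operator. If $B$ is maximal monotone, then its graph is sequentially weak–strong closed, and $(J+\lambda B)^{-1}$ is single-valued and defined on $E^*$ for all $\lambda>0$. If, in addition, $A:E\to E^*$ is monotone and Lipschitz continuous, then $A+B$ is maximal monotone.*

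**Lemma 2.3.** (Borsuk–Ulam; see [11]) *An odd continuous mapping from the unit sphere of a $d$-dimensional normed space into $\mathbb R^m$, where $m<d$, has a zero.*

A space $Y$ is *finitely representable* in $E$ if, for every $\delta>0$, every finite-dimensional subspace of $Y$ is $(1+\delta)$-isomorphic to a subspace of $E$. The term "Hilbert space" is always meant isometrically.

**Definition 2.4.** The space $E$ has *property* (N) if there are $r\in(1,2]$ and a finite-dimensional normed space $X$ such that $\ell_r(X)$ is not a Hilbert space and is finitely representable in $E$.

**Lemma 2.5.** (Maurey–Pisier [12]; see also [13]) *Let $E$ be infinite-dimensional, and let $p_E$ be the supremum of the $p$ for which $E$ has Rademacher type $p$. Then $\ell_{p_E}$ is finitely representable in $E$.*

**Remark 2.6.** Let $E$ be as in Lemma 2.1 and have property (N). Put $Y=L_r([0,1];X)$. We use the following standard facts.

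The space $Y$ is not a Hilbert space. By approximation with simple functions it is finitely representable in $E$, so it is 2-uniformly convex and uniformly smooth. It is isometric to $Y\oplus_rY$, and to $L_r(\Omega;Y)$ for every standard probability space $\Omega$.

The derivative $J_ry=\|y\|^{r-2}Jy$ of $\frac1r\|y\|^r$ is an odd homeomorphism of $Y$ onto $Y^*$. It acts coordinatewise on $Y\oplus_rY$ and pointwise on $L_r(\Omega;Y)$.

## 3. Main results

We work under the following assumptions.

**Assumption 3.1.**

(A1) $E$ is a real 2-uniformly convex and uniformly smooth Banach space.

(A2) $A:E\to E^*$ is monotone and $L$-Lipschitz continuous, and $B:E\to2^{E^*}$ is maximal monotone.

(A3) $S:=(A+B)^{-1}0$ is nonempty.

The algorithm below allows an optional cap $\bar\lambda$. For $\bar\lambda=\infty$ it is [21, Algorithm 1] without condition (1.5).

---

**Algorithm 1:** Tseng's splitting algorithm with a non-monotone adaptive step size

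**Step 0.** Choose $\lambda_1>0$, $\bar\lambda\in[\lambda_1,\infty]$, $\mu\in(0,\sqrt{c/\kappa})$ and $\{\theta_n\}\subset[0,\infty)$. Take $x_1\in E$ and put $n=1$.

**Step 1.** Compute
$$y_n=(J+\lambda_nB)^{-1}(Jx_n-\lambda_nAx_n).$$

**Step 2.** Compute
$$x_{n+1}=J^{-1}\big(Jy_n-\lambda_n(Ay_n-Ax_n)\big)$$
and
$$\lambda_{n+1}=\min\Big\{\frac{\mu\|x_n-y_n\|}{\|Ax_n-Ay_n\|},\ \lambda_n+\theta_n,\ \bar\lambda\Big\}, \tag{3.1}$$
where the quotient is $\infty$ if $Ax_n=Ay_n$. Increase $n$ by one and return to Step 1.

---

### 3.1. Basic estimates

Put
$$d_n=x_n-y_n,\qquad e_n=Jx_{n+1}-Jy_n=\lambda_n(Ax_n-Ay_n),\qquad v_n=\frac{Jx_n-Jx_{n+1}}{\lambda_n}.$$
Fix $\sigma\in(\mu,\sqrt{c/\kappa})$. We call the index $n$ *good* if $\|e_n\|\le\sigma\|d_n\|$, and *bad* otherwise. The next two lemmas adapt the estimates of [15, 21].

**Lemma 3.2.** *Let Assumption 3.1 hold, and put $\lambda_*=\min\{\lambda_1,\mu/L\}$.*

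(i) *We have $\lambda_n\ge\lambda_*$. The number of bad indices in $\{1,\dots,n\}$ is at most*
$$\frac{\lambda_1+\theta_1+\dots+\theta_n}{(1-\mu/\sigma)\lambda_*}.$$

(ii) *We have $v_n\in(A+B)y_n$, and for all $z\in E$,*
$$\phi(z,x_{n+1})\le\phi(z,x_n)-c\|d_n\|^2+\kappa\|e_n\|^2-2\lambda_n\langle y_n-z,v_n\rangle. \tag{3.2}$$

(iii) *If $w\in(A+B)p$, then*
$$\|d_n\|\le\|x_n-p\|+c^{-1}\big(\|Jx_n-Jp\|+\lambda_nL\|x_n-p\|+\lambda_n\|w\|\big). \tag{3.3}$$

*Proof.* (i) The lower bound follows from (3.1) by induction. At a bad index, (3.1) gives $\lambda_{n+1}<(\mu/\sigma)\lambda_n$, so the step size drops by at least $(1-\mu/\sigma)\lambda_*$. At any index it rises by at most $\theta_n$.

(ii) The inclusion follows from $Jx_n-Jy_n-\lambda_nAx_n\in\lambda_nBy_n$. By the definition of $\phi$,
$$\phi(z,x_{n+1})-\phi(z,x_n)=\phi(y_n,x_{n+1})-\phi(y_n,x_n)-2\lambda_n\langle y_n-z,v_n\rangle .$$
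Now (2.2) gives $\phi(y_n,x_{n+1})\le\kappa\|e_n\|^2$, and (2.1) gives $\phi(y_n,x_n)\ge c\|d_n\|^2$.

(iii) We have $Jx_n-\lambda_nAx_n\in(J+\lambda_nB)y_n$ and $Jp-\lambda_nAp+\lambda_nw\in(J+\lambda_nB)p$. By (2.1) and the monotonicity of $B$, the distance between these two functionals is at least $c\|y_n-p\|$. This gives (3.3). □

**Lemma 3.3.** *Let Assumption 3.1 hold, and suppose that $\sum_{n\text{ bad}}\|e_n\|^2<\infty$. Then $\{x_n\}$ is bounded and its weak cluster points belong to $S$. If $J$ is weakly sequentially continuous, then $\{x_n\}$ converges weakly.*

*Proof.* For $z\in S$, the last term of (3.2) is nonpositive. Since $\kappa\sigma^2<c$, it follows that $\phi(z,x_n)$ converges, $\{x_n\}$ is bounded, $d_n\to0$ and $e_n\to0$. Hence $v_n\to0$, because $\lambda_n\ge\lambda_*$ and $J$ is uniformly continuous on bounded sets. By Lemma 2.2, all weak cluster points lie in $S$.

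If $z$ and $z'$ are two such points, then $\langle z-z',Jx_n\rangle$ converges. Weak sequential continuity of $J$ then gives $\langle z-z',Jz-Jz'\rangle=0$, so $z=z'$. □

### 3.2. Proximal point orbits that speed up

In this subsection $E$ satisfies (A1) and has property (N), and $Y$ is the space of Remark 2.6.

We first construct a curve $\gamma$ on the unit sphere of $Y$. Condition (3.5) below is the monotonicity condition for the motion along $\gamma$ with the increasing speed $\exp(\beta\tau)$ at the point $\gamma(\tau)$. No such curve exists in a Hilbert space, where the function $k$ would be even.

**Lemma 3.4.** *There are $a,\beta\in(0,1)$, unit vectors $\gamma(t)\in Y$ for $t\in\mathbb R$, and a function $k\in C^4(\mathbb R)$ supported in $[-2,2]$, such that*
$$\langle\gamma(s),J\gamma(t)\rangle=k(t-s),\qquad 1-k(t)\ge a\min\{1,t^2\}. \tag{3.4}$$
*Moreover, the function $G(t):=k'(t)+\exp(-\beta t)k'(-t)$ satisfies*
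$$G(t)\ge at^2\quad(0\le t\le1),\qquad G(t)\ge0\quad(t\ge1). \tag{3.5}$$

*Proof.* **Step 1: a cone of kernels.** Let $\mathcal K$ be the set of functions $k$ for which some $\gamma:\mathbb R\to Y$ satisfies $\langle\gamma(s),J_r\gamma(t)\rangle=k(t-s)$ for all $s,t$. Every $k\in\mathcal K$ satisfies $|k|\le k(0)$. By Remark 2.6, $\mathcal K$ has the following properties.

(a) It is closed under sums, nonnegative multiples and the substitutions $t\mapsto bt$, $b\in\mathbb R$.

(b) It is closed under multiplication by real continuous positive definite functions $\rho$. Indeed, assume $\rho(0)=1$ and let $(\xi_t)$ be a centered stationary Gaussian process with covariance $\rho$. Then
$$\mathbb E\big[\xi_s|\xi_t|^{r-2}\xi_t\big]=\rho(t-s)\,\mathbb E|\xi_0|^r .$$
So the curve $\xi_t\gamma(t)$ in $L_r(\Omega;Y)$ yields a positive multiple of $\rho k$.

(c) If $g:\mathbb R\to Y$ is continuous and $2\pi$-periodic, then $t\mapsto\int_0^{2\pi}\langle g(u),J_rg(u+t)\rangle\,du$ belongs to $\mathcal K$. To see this, take $\gamma(t)=g(\cdot+t)$.

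**Step 2: use of the non-Hilbert norm.** We claim that there are $f_1,f_2\in Y^*$ and an integer $\nu\ge2$ such that
$$g_0(u)=J_r^{-1}(f_1\cos u+f_2\sin u)$$
has a nonzero $\nu$-th Fourier coefficient.

Suppose not. Each such $g_0$ has mean zero, since $J_r^{-1}$ is odd. Therefore
$$J_r^{-1}(f_1\cos u+f_2\sin u)=\cos u\,J_r^{-1}f_1+\sin u\,J_r^{-1}f_2$$
for all $f_1,f_2,u$. Taking $f_2=0$ gives $r=2$. Taking $u=\pi/4$ then shows that $J^{-1}$ is linear. Thus $\|f\|^2=\langle J^{-1}f,f\rangle$ is a quadratic form and $Y$ is a Hilbert space, a contradiction.

Choose $f_3\in Y^*$ and $\alpha\in\mathbb R$ such that $\int_0^{2\pi}\langle g_0(u),f_3\rangle\exp(\mathrm i(\nu u+\alpha))\,du$ has negative real part and nonzero imaginary part. For small $\delta>0$, apply (c) to
$$g(u)=J_r^{-1}\big(f_1\cos u+f_2\sin u+\delta f_3\cos(\nu u+\alpha)\big).$$
We obtain
$$k_1(t)=a_1\cos t+b_1\sin t+a_\nu\cos\nu t+b_\nu\sin\nu t\in\mathcal K,\qquad a_\nu<0,\quad b_\nu\ne0 .$$
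Since $k_1$ is maximal at $0$, we have $b_1=-\nu b_\nu$. The even and odd parts of $k_1$ are therefore
$$k_+(t)=a_1\cos t+a_\nu\cos\nu t,\qquad k_-(t)=b_\nu(\sin\nu t-\nu\sin t).$$
By (a), $k_+\in\mathcal K$. The function $k_-(t)/t^3$ is smooth and has no zero in $(-\pi,\pi)$.

**Step 3: an even kernel with negative integral.** Let $\psi\in C^\infty$ be real, positive definite and supported in $[-1,1]$, with $\int\psi>0$. By (a) and (b),
$$k_0(t):=k_+(Tt)\cos(\nu Tt)\,\psi(t)\in\mathcal K .$$
As $T\to\infty$, the Riemann–Lebesgue lemma gives $\int k_0\to\frac12a_\nu\int\psi$. Fix $T$ with $\int k_0<0$.

**Step 4: a prescribed odd part.** Let $\chi\ge0$ be even, smooth, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. Define
$$m(t)=\int_0^t\Big(bu^2\chi(u)-\frac u2k_0'(u)\Big)du .$$
Since $-\int_0^2uk_0'(u)\,du=\int_0^2k_0<0$, there is $b>0$ for which $m(2)=0$. With this $b$, the function $m$ is smooth, odd, supported in $[-2,2]$ and $O(t^3)$ at zero. Hence $q=m/k_-$, extended by zero outside $[-2,2]$, is smooth and even.

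The Fourier transform of $(1-|t|)_+^2$ is $4(\xi-\sin\xi)/\xi^3$, which lies between two positive multiples of $(1+\xi^2)^{-1}$. Let $\rho$ be a large multiple of the fourfold convolution power of $(1-4|t|)_+^2$. Then $\rho$ is even, of class $C^4$, supported in $[-1,1]$, and $\hat\rho\ge|\hat q|$. Thus $\rho\pm q$ are positive definite, and
$$\tfrac12k_1(t)(\rho+q)(t)+\tfrac12k_1(-t)(\rho-q)(t)=(k_+\rho+m)(t)$$
belongs to $\mathcal K$.

**Step 5: conclusion.** Put $k=k_0+\beta(k_+\rho+m)\in\mathcal K$. Separating even and odd parts gives
$$\frac{G(t)}{1+\exp(-\beta t)}=\beta bt^2\chi(t)+\Big(\tanh\frac{\beta t}2-\frac{\beta t}2\Big)k_0'(t)+\beta\tanh\frac{\beta t}2\,(k_+\rho)'(t).$$
The last two terms vanish for $t\ge1$ and are $O(\beta^2t^2)$ on $[0,1]$. So (3.5) holds, with some $a>0$, once $\beta$ is small. Divide $k$ by $k(0)>0$. The corresponding curve then consists of unit vectors, on which $J_r=J$.

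It remains to prove the inequality in (3.4). If $|t-s|\ge2$, then $\|\gamma(t)-\gamma(s)\|\ge1$, because $k(t-s)=0$. By (2.1) in $Y$, we also have $\|\gamma(s+t)-\gamma(s)\|^2\le C(1-k(t))$ for all $s$ and $t$. For $t\ne0$, the triangle inequality now gives $1\le C\lceil2/|t|\rceil^2(1-k(t))$. This proves (3.4) after decreasing $a$. □

We next sample the curve with arbitrary nondecreasing step sizes.

**Lemma 3.5.** *There are $\epsilon\in(0,\frac12)$ and $C_0\ge1$ with the following property. For all $N\ge1$ and $0<h_1\le\dots\le h_N$, there are $u_0,\dots,u_N,z\in Y$ with $\|u_0\|=\|z\|=1$ and $\frac12<\|u_n\|<2$ such that, with $w_n=(Ju_{n-1}-Ju_n)/h_n$:*

(P1) *$\langle u_n,w_n\rangle>0$ for $1\le n\le N$, and $\langle u_n-u_m,w_n-w_m\rangle>0$ for $1\le m<n\le N$;*

(P2) *$\langle u_0-u_n,Ju_0\rangle>0$ and $\langle u_0-u_n,C_0Ju_0-h_nw_n\rangle>0$ for $1\le n\le N$;*

(P3) *$\langle u_N,Jz\rangle=2\epsilon$, and $\langle u_n,Jz\rangle=0$ for $n<N$.*

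*Proof.* We choose a large $K\ge1$ and then a small $\Delta\in(0,1)$, both independent of $N$ and $\{h_n\}$. The constants in $O(\cdot)$ depend only on $k$ and $\beta$. Note that $k(0)=1$ and $k'(0)=0$.

**Step 1: the points.** Define $\tau_0<\dots<\tau_N$, with $\Delta_n=\tau_n-\tau_{n-1}$, by
$$\Delta_N=\Delta,\qquad s_n:=\frac{\Delta_n}{h_n}=\exp\big(\beta(\tau_n-\Delta_n/2)\big).$$
The equation for $n=N$ determines $\tau_N$. Going backwards, each $\tau_n$ determines a unique $\Delta_n>0$. Both $s_n$ and $\Delta_n$ increase with $n$. By convexity of the exponential,
$$\sum_n\Delta_n^2\le h_N\sum_n\Delta_ns_n\le h_N\int_{-\infty}^{\tau_N}\exp(\beta\tau)\,d\tau=O(\Delta). \tag{3.6}$$
Put
$$\omega_n=\prod_{i=1}^n(1+K\Delta_i^2)^{-1},\qquad u_n=\omega_n\gamma(\tau_n).$$
For small $\Delta$ we have $\frac12<\omega_n\le\omega_0=1$. By (3.4),
$$\langle\gamma(\tau_n-t),h_nw_n\rangle=\omega_nF_n(t),\qquad F_n(t):=(1+K\Delta_n^2)k(t-\Delta_n)-k(t).$$
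For large $K$ and $K\Delta^2\le1$,
$$\tfrac12K\Delta_n^2\le F_n(0)\le K\Delta_n^2. \tag{3.7}$$
In particular, $h_n\langle u_n,w_n\rangle\ge\Delta_n^2/8$.

**Step 2: monotonicity.** Let $1\le m<n$, $t=\tau_n-\tau_m$ and $t_*=\min\{1,t\}$. Then $\Delta_m\le\Delta_n\le t_*$. Write $I=\langle u_n-u_m,w_n-w_m\rangle$. Since $\omega_m\ge\omega_n$ and $F_m(0)>0$,
$$\frac I{\omega_n\omega_m}\ge\frac{F_n(0)-F_n(t)}{h_n}+\frac{F_m(0)-F_m(-t)}{h_m}-\Big(1-\frac{\omega_n}{\omega_m}\Big)\frac{F_n(0)}{h_n}.$$
Set
$$\Psi(t,\delta)=\frac1\delta\int_0^\delta\big(k'(t-u)-k'(-u)\big)du .$$
Then $\Psi(\pm t,\delta)=O(t_*)$, and
$$\frac{F_n(0)-F_n(t)}{h_n}=s_n\big[(1+K\Delta_n^2)\Psi(t,\Delta_n)+K\Delta_n(1-k(t))\big].$$
The same identity holds with $(m,-t)$ in place of $(n,t)$. Moreover, (3.6) and $\Delta_i\le\Delta$ give
$$1-\omega_n/\omega_m\le K\sum_{m<i\le n}\Delta_i^2=O(K\Delta t_*).$$
Using (3.4) and (3.7), we obtain
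$$\frac I{\omega_n\omega_ms_n}\ge\Xi+aK\Delta_nt_*^2-O(K^2\Delta\,\Delta_nt_*),\qquad \Xi:=\Psi(t,\Delta_n)+\frac{s_m}{s_n}\Psi(-t,\Delta_m). \tag{3.8}$$
Here $s_m/s_n=\exp(-\beta(t-\vartheta))$, where $\vartheta=(\Delta_n-\Delta_m)/2\in[0,t/2]$.

*Case 1: $t\ge1$.* We have $\Xi=G(t)+O(\Delta_n)$. By (3.5), the right-hand side of (3.8) is at least
$$\big(aK-O(1)-O(K^2\Delta)\big)\Delta_n .$$

*Case 2: $t\le1$.* For $0<\delta\le t$, Taylor's formula gives
$$\Psi(\pm t,\delta)=k'(\pm t)\mp\tfrac12k'''(0)t\delta+O(\delta t^2).$$
Put $g_2=k'''(0)+\beta k''(0)$, so that $G(t)=g_2t^2+O(t^3)$. Then
$$\Xi=G(t)-g_2\vartheta t+O(\Delta_nt^2)=\Big(1-\frac\vartheta t\Big)G(t)+O(\Delta_nt^2).$$
By (3.5), the right-hand side of (3.8) is at least $\big(a/2-O(K^2\Delta)\big)t^2$.

Choosing $K$ large and then $\Delta$ small, we get in both cases
$$h_n\langle u_n-u_m,w_n-w_m\rangle\ge a\Delta_n^3/16. \tag{3.9}$$
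This proves (P1).

**Step 3: the first point.** Let $t=\tau_n-\tau_0$ and $t_*=\min\{1,t\}\ge\Delta_n$. Then
$$\langle u_0-u_n,Ju_0\rangle=1-\omega_nk(-t)\ge at_*^2$$
and
$$\langle u_0-u_n,h_nw_n\rangle\le|F_n(t)|=O(\Delta_nt_*+K\Delta_n^2)=O(Kt_*^2).$$
So (P2) holds for large $C_0$. We also require $C_0a\Delta^2>9$.

**Step 4: the last point.** Identify $Y$ with $Y\oplus_rY$. Place the $u_n$ in the first summand and a unit vector $z$ in the second, and replace $u_N$ by $u_N+2\epsilon z$. Then (P3) holds.

The vector $z$ is annihilated by all the original $Ju_n$. Hence the quantities in (P1) that involve $N$, multiplied by $h_N$, change by at most $3\|J(u_N+2\epsilon z)-Ju_N\|$. Before the change they were at least $a\Delta^3/16$, by Step 1 and (3.9). By uniform continuity of $J$, they stay positive for some $\epsilon$ independent of $N$ and $\{h_n\}$.

Finally, (P2) persists for $n=N$. Its first pairing is unchanged and is at least $a\Delta^2$, while $|\langle u_0-u_N,h_Nw_N\rangle|\le9$. □

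By (P1) and Lemma 2.2, $u_0,\dots,u_N$ is a proximal point orbit of a maximal monotone operator with a zero at the origin. Its last step has length at least $2\epsilon$, however large $N$ is. We now move such orbits into $E$, using Lemma 2.3 in the classical way to obtain orthogonality.

**Lemma 3.6.** *Let $\eta>0$, and let $\mathcal V\subset E$ and $\mathcal F\subset E^*$ be finite. Then Lemma 3.5 holds with vectors in $E$, with the same $\epsilon$ and $C_0$, and with* (P3) *replaced by*

(P3′) *$\langle u_N,Jz\rangle>\epsilon$, and $|\langle u_n,Jz\rangle|<\eta$ for $n<N$.*

*Moreover, the vectors can be chosen so that each $u\in\{u_0,\dots,u_N,z\}$ satisfies*
$$\langle u,f\rangle=0\quad(f\in\mathcal F),\qquad\langle x,Ju\rangle=0\quad(x\in\mathcal V). \tag{3.10}$$

*Proof.* Let $F\subset Y$ be the span of the vectors given by Lemma 3.5. Take $d>(N+2)(|\mathcal V|+|\mathcal F|)$ and $\delta>0$. Since $\ell_r^d(F)$ embeds isometrically in $Y$, there is a linear map $U:\ell_r^d(F)\to E$ with $\|y\|\le\|Uy\|\le(1+\delta)\|y\|$.

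For $b$ in the unit sphere of $\ell_r^d$, put $U_bu=U(b_1u,\dots,b_du)$. The numbers $\langle U_bu,f\rangle$ and $\langle x,JU_bu\rangle$ corresponding to (3.10) are odd continuous functions of $b$. By Lemma 2.3, they all vanish for some $b$.

For $u,u'\in F$ and $t>0$, convexity shows that $\langle U_bu',JU_bu\rangle$ lies between the two quotients
$$\frac{\|U_b(u\pm tu')\|^2-\|U_bu\|^2}{\pm2t}.$$
Let $\delta\to0$ and then $t\to0$. It follows that $\langle U_bu',JU_bu\rangle\to\langle u',Ju\rangle$ as $\delta\to0$, uniformly in $b$.

Conditions (P1), (P2), (P3′) and the bounds on $\|u_n\|$ are finitely many strict inequalities between such pairings. For small $\delta$ they therefore hold for the images under $U_b$, also after the images of $u_0$ and $z$ are normalized. Normalization preserves (3.10). □

### 3.3. Necessity of summable increments

**Theorem 3.7.** *Let $E$ satisfy* (A1) *and have property* (N). *There is a constant $L_0$, depending only on $E$, with the following property. Let $\lambda_1$, $\bar\lambda$, $\mu$ and $\{\theta_n\}$ be any parameters of Algorithm 1 with $\sum\theta_n=\infty$. Then there exist*

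- *a convex function $\Phi:E\to\mathbb R$ whose gradient $A$ is $(L_0/\lambda_1)$-Lipschitz continuous,*
- *a maximal monotone operator $B$ with $0\in(A+B)0$,*
- *a starting point $x_1\in E$,*

*for which Algorithm 1 generates sequences with $\|x_n\|\to\infty$ and $\|y_n\|\to\infty$.*

*Proof.* We prescribe the iterates and the step sizes, and then construct $B$ and $A$. Let $M$ be large in terms of $c$, $\epsilon$ and $C_0$, and put
$$R_j=M^{3j},\qquad\eta=\frac\epsilon{8M^2},\qquad\ell=\frac{\mu\epsilon\lambda_1}{4M^6}<\lambda_1 .$$

**Step 1: the iterates.** The iteration is divided into stages $j=0,1,2,\dots$. Stage $0$ has $N_0$ iterations and starts with step size $\lambda_1$. Stage $j\ge1$ has $3+N_j$ iterations and starts with step size $\ell$. Within a stage we put
$$\lambda_{n+1}=\min\{\lambda_n+\theta_n,\bar\lambda\}.$$
Thus all step sizes are at least $\ell$, and they are nondecreasing within a stage. Since $\sum\theta_n=\infty$, we can choose $N_j\ge1$ so that the last step size $\Lambda_j$ of stage $j$ is at least $\lambda_1$.

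We proceed by induction on $j$. Apply Lemma 3.6 to the last $N_j$ step sizes of stage $j$, with the sets $\mathcal V_j$ and $\mathcal F_j$ specified below. This gives $u_{j,0},\dots,u_{j,N_j}$ and $z_j$. Put
$$U_{j,i}=R_ju_{j,i},$$
and, for $j\ge1$,
$$Q_j=MR_ju_{j,0},\qquad P_j=M^2R_j(u_{j,0}-z_{j-1}).$$
Choose $H_j\ge M^6R_j$ such that $f_j:=JU_{j,N_j}+H_jJz_j$ satisfies
$$\ell\|f_j\|=\mu\Lambda_j\|U_{j,N_j}-U_{j,N_j-1}\|. \tag{3.11}$$
This is possible by the intermediate value theorem. Indeed, by (P3′) the right-hand side is at least $\mu\lambda_1\epsilon R_j/2=2\ell M^6R_j$, which bounds the left-hand side when $H_j=M^6R_j$. Put
$$W_{j+1}=-H_jz_j,\qquad\hat f_j=f_j/\|f_j\|.$$

The sets $\mathcal V_0$ and $\mathcal F_0$ are empty. For $j\ge1$, the set $\mathcal F_j$ consists of all $Ju_{l,i}$, $Jz_l$ and $JP_l$ with $l<j$. The set $\mathcal V_j$ consists of all $u_{l,i}$ and $z_l$ with $l<j$, together with a finite $2^{-j}$-net of the compact set
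$$\{J^{-1}g:\ g\in\operatorname{span}\{f_0,\dots,f_{j-1}\},\ \|g\|=1\}. \tag{3.12}$$

The iterates of stage $j$ are listed below. For $j=0$ the first three columns are omitted.
$$\begin{array}{c|cccccc}x_n&W_j&P_j&Q_j&U_{j,0}&\cdots&U_{j,N_j-1}\\ \hline y_n&P_j&Q_j&U_{j,0}&U_{j,1}&\cdots&U_{j,N_j}\end{array}$$
All these points have norm at least $R_j/2$. For $P_j$ this follows from
$$\langle P_j,-Jz_{j-1}\rangle=M^2R_j. \tag{3.13}$$
Hence $\|x_n\|\to\infty$ and $\|y_n\|\to\infty$.

**Step 2: the operator $B$.** Put $b_n=(Jx_n-Jy_n)/\lambda_n$. We claim that the set
$$\Gamma=\{(y_n,b_n):n\ge1\}\cup\{(0,0)\}$$
is monotone.

By (3.10) and (3.13), the point $P_j$ maximizes $-Jz_{j-1}$ over $\{0,y_1,y_2,\dots\}$. Indeed, earlier points have norm at most $2R_j/M$, and later points are annihilated by $Jz_{j-1}$. Adding a nonnegative multiple of $-Jz_{j-1}$ to the value at $P_j$ therefore preserves monotonicity. In proving the claim we may thus assume that $H_{j-1}=M^3R_j$ for all $j\ge1$.

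Under this assumption, the pair $(0,0)$ and all pairs $(y,b)$ from stages before $j$ satisfy
$$\|y\|\le2R_j/M,\qquad\|b\|\le2R_j/\ell .$$
Let $b_P$ and $b_Q$ be the values at $P_j$ and $Q_j$, and let $\lambda'$ be the second step size of stage $j$. By (3.13),
$$\ell\langle P_j,b_P\rangle\ge(M^5-4M^4)R_j^2,\qquad\ell\|b_P\|\le2M^3R_j. \tag{3.14}$$
Since $\langle u_{j,0},Jz_{j-1}\rangle=0$, inequality (2.1) gives $\langle u_{j,0},J(u_{j,0}-z_{j-1})\rangle\ge c$. Hence
$$\lambda'\langle Q_j,b_Q\rangle\ge(cM^3-M^2)R_j^2,\qquad\lambda'\|b_Q\|\le3M^2R_j. \tag{3.15}$$
The value at $U_{j,0}$ is $(M-1)JU_{j,0}/\lambda''$, where $\lambda''$ is the third step size of the stage. From (3.14), (3.15) and (P1), we have $\langle y,b\rangle\ge0$ on $\Gamma$.

Now take two nonzero pairs of $\Gamma$, and let $j$ be the later of their stages.

*Case 1: one of the points is $P_j$.* The other pair satisfies $\|y\|\le MR_j$ and $\|b\|\le3M^2R_j/\ell$. By (3.14),
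$$\ell\langle P_j-y,b_P-b\rangle\ge(M^5-15M^4)R_j^2>0 .$$

*Case 2: $(y',b')$ belongs to stage $j$, with $y'\ne P_j$, and $(y,b)$ belongs to an earlier stage.* By (3.10), $\langle y',b\rangle=0$, so $\langle y-y',b\rangle\ge0$. It remains to show that $\langle y'-y,b'\rangle\ge0$. If $y'=U_{j,i}$, this holds because $\langle y,b'\rangle=0$ by (3.10). If $y'=Q_j$, then (3.15) gives
$$\lambda'\langle Q_j-y,b_Q\rangle\ge(cM^3-M^2-6M)R_j^2>0 .$$

*Case 3: both pairs belong to stage $j$, and neither point is $P_j$.* Suppose first that the points are $Q_j$ and $y=U_{j,i}$. Then $\|y\|\le2R_j$ and $\|b\|\le MR_j/\lambda'$, so
$$\lambda'\langle Q_j-y,b_Q-b\rangle\ge(cM^3-9M^2)R_j^2>0 .$$
For $U_{j,0}$ and $U_{j,i}$ with $i\ge1$, monotonicity follows from (P2), because $M-1\ge C_0$ and the step sizes are nondecreasing. The remaining pairs are covered by (P1).

This proves the claim. Let $B$ be a maximal monotone operator whose graph contains $\Gamma$.

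**Step 3: the operator $A$.** Since $H_j\ge M^6R_j$, we have $\|\hat f_j-Jz_j\|\le4M^{-6}$. By (P3′),
$$\langle U_{j,N_j},\hat f_j\rangle\ge\epsilon R_j/2. \tag{3.16}$$
We claim that the origin and every other entry $x$ of the tables in Step 1 satisfy
$$\langle x,\hat f_j\rangle\le\epsilon R_j/4. \tag{3.17}$$
There are three possibilities.

- For the origin, for entries of earlier stages and for $W_j$, the pairing is zero by (3.10).
- For $P_j$, $Q_j$ and $U_{j,i}$ with $i<N_j$, it is at most $(M^2\eta+8M^{-4})R_j\le\epsilon R_j/4$.
- An entry of a later stage has the form $-tz_j+x'$ with $t\ge0$ and $\langle x',f_j\rangle=0$. Since $\langle z_j,\hat f_j\rangle>0$, its pairing is nonpositive.

Define
$$\Phi(x)=\sum_{j\ge0}\frac{\alpha_j}2\Big(\langle x,\hat f_j\rangle-\frac{\epsilon R_j}4\Big)_+^2,\qquad Ax=\nabla\Phi(x)=\sum_{j\ge0}\alpha_j\Big(\langle x,\hat f_j\rangle-\frac{\epsilon R_j}4\Big)_+\hat f_j .$$
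Only finitely many terms are nonzero on any bounded set. By (3.16) and (3.17), we can choose $\alpha_j>0$ so that
$$AU_{j,N_j}=f_j/\Lambda_j ,$$
while $A$ vanishes at the origin and at all other entries of the tables. By (3.11) and (3.16),
$$\alpha_j\le\frac{4\|f_j\|}{\epsilon R_j\Lambda_j}\le\frac{16\mu}{\epsilon\ell}=\frac{64M^6}{\epsilon^2\lambda_1}.$$

We now prove that $A$ is Lipschitz continuous. Let $j\ge1$ and $g\in\operatorname{span}\{f_0,\dots,f_{j-1}\}$. The functional $\hat f_j$ annihilates the net of (3.12), so $|\langle J^{-1}g,\hat f_j\rangle|\le2^{-j}\|g\|$. By (2.2),
$$\|g+t\hat f_j\|^2\le(1+4^{-j})\|g\|^2+(1+\kappa)t^2 .$$
By induction, and then by duality,
$$\Big\|\sum_jt_j\hat f_j\Big\|^2\le2(1+\kappa)\sum_jt_j^2,\qquad\sum_j\langle x,\hat f_j\rangle^2\le2(1+\kappa)\|x\|^2 .$$
Thus $A$ is $(L_0/\lambda_1)$-Lipschitz continuous with $L_0=128(1+\kappa)M^6/\epsilon^2$. Also $0\in(A+B)0$.

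**Step 4: verification of the algorithm.** For every $n$ we have $Ax_n=0$ and $Jx_n\in Jy_n+\lambda_nBy_n$. So $y_n$ is the point computed in Step 1 of Algorithm 1.

If $n$ is not the last index of a stage, then $Ay_n=0$. The algorithm gives $x_{n+1}=y_n$ and $\lambda_{n+1}=\min\{\lambda_n+\theta_n,\bar\lambda\}$, as prescribed.

If $n$ is the last index of stage $j$, the algorithm gives
$$Jx_{n+1}=JU_{j,N_j}-f_j=JW_{j+1}.$$
By (3.11), the quotient in (3.1) equals $\ell$, so $\lambda_{n+1}=\ell$. These are the prescribed initial values of stage $j+1$, and the proof is complete. □

**Theorem 3.8.** *Let $E$ satisfy* (A1) *and have property* (N), *and fix the parameters of Algorithm 1. The following statements are equivalent.*

(i) $\sum\theta_n<\infty$.

(ii) *For all $A,B$ satisfying* (A2)–(A3) *and all $x_1$, the sequence $\{x_n\}$ is bounded and its weak cluster points belong to $S$.*

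(iii) *For all such $A,B,x_1$, the sequence $\{x_n\}$ has a bounded subsequence.*

*If $J$ is weakly sequentially continuous, they are also equivalent to the following.*

(iv) *For all such $A,B,x_1$, the sequence $\{x_n\}$ converges weakly to a point of $S$.*

*Proof.* Under (i) there are only finitely many bad indices, by Lemma 3.2(i). So Lemma 3.3 gives (ii), and it gives (iv) when $J$ is weakly sequentially continuous. Each of (ii) and (iv) implies (iii). Finally, (iii) implies (i) by Theorem 3.7. □

**Remark 3.9.** The proof of Theorem 3.7 uses only two properties of the term $\lambda_n+\theta_n$: it does not decrease the step size, and it eventually brings it from $\ell$ back to $\lambda_1$. The theorem therefore also holds when this term is replaced by $(1+\xi_n)\lambda_n+\theta_n$, where $\xi_n\ge0$ and $\sum(\xi_n+\theta_n)=\infty$.

### 3.4. Hilbert spaces and finite-dimensional spaces

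To show that a geometric hypothesis is needed in Theorem 3.7, we prove that its conclusion fails in these spaces. We do not optimize the growth of $\sum\theta_n$.

**Lemma 3.10.** *Let $E$ satisfy* (A1) *and be a Hilbert space or finite-dimensional. For every $K\ge1$ and $\delta>0$ there is an integer $N(K,\delta)$, depending otherwise only on $E$ and $\sigma$, with the following property. Suppose that* (A2)–(A3) *hold with $L\le K$, that $n>N(K,\delta)$, that $\lambda_1,\dots,\lambda_n\in[1/K,K]$, and that at most $K$ of the indices $1,\dots,n$ are bad. Then, for every $z\in S$,*
$$\|d_n\|\le\delta D_n,\qquad D_n:=\max\{\|z\|,\|x_1\|,\dots,\|x_n\|\}.$$

*Proof.* The constants $C$ depend only on $E$, $\sigma$ and $K$. For $i\le n$ we have $\|e_i\|\le K^2\|d_i\|$. By (3.3) with $(p,w)=(z,0)$, we also have $\|d_i\|\le CD_n$. Summing (3.2), we get
$$\sum_{i\le n}\|d_i\|^2\le CD_n^2. \tag{3.18}$$

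*Case 1: $E$ is a Hilbert space.* Fix $m<n$, and put $p_m=y_m$ and $w_m=v_m$. For $i\ge m$, define
$$p_{i+1}=(I+\lambda_i(A+B))^{-1}p_i,\qquad w_{i+1}=(p_i-p_{i+1})/\lambda_i .$$
Then $w_i\in(A+B)p_i$, and monotonicity gives $\|w_{i+1}\|\le\|w_i\|\le C\|d_m\|$.

Let $a_i=\|x_i-p_i\|^2$. We have
$$x_{i+1}-p_{i+1}=(y_i-p_{i+1})+e_i,\qquad x_i-p_i=(y_i-p_{i+1})+d_i-\lambda_iw_{i+1}.$$
Since $\langle y_i-p_{i+1},v_i-w_{i+1}\rangle\ge0$, expanding the squares gives
$$a_{i+1}\le a_i+\|e_i\|^2-\|d_i-\lambda_iw_{i+1}\|^2 .$$
At a good index it follows that
$$a_{i+1}\le a_i+\frac{\sigma^2}{1-\sigma^2}\lambda_i^2\|w_{i+1}\|^2 .$$
At a bad index, (3.3) gives $a_{i+1}\le C(a_i+\|d_m\|^2)$.

There are at most $K$ bad indices and $a_m=\|d_m\|^2$, so $a_n\le C(n-m)\|d_m\|^2$. Another use of (3.3) gives $\|d_n\|^2\le C(n-m)\|d_m\|^2$. Divide by $n-m$, sum over $m<n$ and apply (3.18). This yields $\|d_n\|^2\log n\le CD_n^2$, which proves the assertion.

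*Case 2: $E$ is finite-dimensional.* Suppose that there are counterexamples with $n\to\infty$. Divide all their vectors by $D_n$, shift the index $n$ to $0$, and pass to a diagonal limit. We obtain bounded sequences $x_i,y_i,v_i,e_i$, for $i\le0$, with $\|d_0\|\ge\delta$ and the following properties.

- The set $\{(y_i,v_i)\}$ is monotone, and $\sum\|d_i\|^2<\infty$.
- We have $\|e_i\|\le K^2\|d_i\|$, and at most $K$ indices are bad.
- For $i<0$, the identities defining $e_i$ and $v_i$ in terms of $J$ hold, and hence so does (3.2).
- Inequality (3.3) holds at index $i$, with $L=K$ and $(p,w)=(y_{i-1},v_{i-1})$.

As $i\to-\infty$, we have $d_i\to0$ and $v_i\to0$. Let $\bar x$ be a cluster point of $x_i$ as $i\to-\infty$. Monotonicity gives $\langle y_i-\bar x,v_i\rangle\ge0$ for all $i$.

By (3.2), $\phi(\bar x,x_i)$ is nonincreasing in $i$ before the first bad index. It also tends to zero along a subsequence going to $-\infty$. Hence $x_i=y_i=\bar x$ and $v_i=0$ for all sufficiently negative $i$.

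If $x_i=y_{i-1}$ and $v_{i-1}=0$, then (3.3) gives $d_i=0$. Hence $e_i=0$, $x_{i+1}=y_i$ and $v_i=0$. By induction $d_0=0$, a contradiction. □

**Theorem 3.11.** *Let $E$ satisfy* (A1) *and be a Hilbert space or finite-dimensional, and fix $\mu\in(0,\sqrt{c/\kappa})$. There is a positive nonincreasing sequence $\{\theta_n\}$ with $\sum\theta_n=\infty$ such that Algorithm 1 converges weakly to a point of $S$ for all $A,B$ satisfying* (A2)–(A3) *and all $x_1,\lambda_1,\bar\lambda$.*

*Proof.* Choose positive integers $T_1\le T_2\le\cdots$ with $T_{j-1}\ge N(j^2,2^{-j})$ for $j\ge2$. Split $\mathbb N$ into consecutive blocks of lengths $T_j$, and put $\theta_n=1/T_j$ on the $j$-th block. Each block contributes $1$ to $\sum\theta_n$.

Fix a problem and $z\in S$. For large $j$, Lemma 3.2(i) shows that Lemma 3.10 applies with $K=j^2$ at every $n$ in the $j$-th block. Thus $\|e_n\|\le j^42^{-j}D_n$ on this block, and the block contains at most $j^2$ bad indices. Hence there is a summable sequence $\{\delta_n\}\subset[0,\infty)$ such that $\kappa\|e_n\|^2\le\delta_nD_n^2$ at all large bad indices.

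Put $M_n=\|z\|^2+\max_{i\le n}\phi(z,x_i)$. Then $D_n^2\le2M_n$, and (3.2) gives $M_{n+1}\le(1+2\delta_n)M_n$ for large $n$. So $\{D_n\}$ is bounded and $\sum_{n\text{ bad}}\|e_n\|^2<\infty$. In both kinds of spaces $J$ is weakly sequentially continuous, and Lemma 3.3 completes the proof. □

## 4. Theoretical applications

We say that *summability can be weakened in $E$* if there are parameters of Algorithm 1 with $\sum\theta_n=\infty$ for which $\{x_n\}$ is bounded for all $A,B$ satisfying (A2)–(A3) and all $x_1$.

### 4.1. The case of classical spaces

**Theorem 4.1.** *Let $E$ satisfy* (A1) *and fail to have type $p$ for some $p<2$. Then the conclusions of Theorems 3.7 and 3.8 hold in $E$. In particular, summability can be weakened in a Lebesgue space $L_p(\Omega)$, $1<p\le2$, if and only if $p=2$ or the space is finite-dimensional.*

*Proof.* By Lemma 2.5, $\ell_{p_E}$ is finitely representable in $E$, and $p_E<2$. Uniform convexity gives $p_E>1$. So $E$ has property (N), with $r=p_E$ and $X=\mathbb R$.

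The spaces $L_p(\Omega)$ with $1<p\le2$ satisfy (A1) [20], and the infinite-dimensional ones contain $\ell_p$ isometrically. The last assertion thus follows from Theorems 3.7 and 3.11. □

The hypothesis on type is an isomorphic invariant. It holds for every space that contains an isomorphic copy of $\ell_p$ with $1<p<2$, such as the Sobolev spaces $W^{m,p}$ and the Schatten classes $S_p$. In these spaces, no equivalent norm satisfying (A1) allows (1.5) to be weakened.

### 4.2. A characterization of Hilbert spaces

**Theorem 4.2.** *Let $E$ satisfy* (A1) *and be isometric to $E\oplus_rE$ for some $r\in(1,2]$. Then summability can be weakened in $E$ if and only if $E$ is a Hilbert space. In particular, if $X$ satisfies* (A1), *then summability can be weakened in $\ell_2(X)$ if and only if $X$ is a Hilbert space.*

*Proof.* The Hilbert case is Theorem 3.11. If $E$ is not a Hilbert space, the parallelogram law fails on some two-dimensional subspace $X_0$. By hypothesis, $E$ contains $\ell_r^d(X_0)$ isometrically for every $d$. So $E$ has property (N), and Theorem 3.7 applies.

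For the last assertion, note that $\ell_2(X)$ inherits (A1) from $X$ [7] and is isometric to $\ell_2(X)\oplus_2\ell_2(X)$. □

**Example 4.3.** Let $1<p<2$ and $E=\ell_2(\ell_p^2)$. The duality mapping acts separately on the two-dimensional coordinates, so it is weakly sequentially continuous. Thus $E$ satisfies all the hypotheses of [21, Theorem 3.4], and it has property (N).

By Theorem 3.8, Algorithm 1 converges weakly on all solvable problems in $E$ if and only if $\sum\theta_n<\infty$. The Banach–Mazur distance from $E$ to $\ell_2$ is at most $2^{1/p-1/2}$, which tends to $1$ as $p\to2$. Hence the conclusion of Theorem 3.11 can be destroyed by an arbitrarily small change of the Hilbert norm.

## 5. Conclusions

In 2-uniformly convex and uniformly smooth spaces with property (N), summability of the increments is exactly the condition under which Tseng's self-adaptive algorithm stays bounded on all solvable problems. This class contains the infinite-dimensional $L_p$ spaces with $1<p<2$. In Hilbert spaces and in finite-dimensional spaces the condition can be weakened.

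Our results do not decide the question for infinite-dimensional non-Hilbert spaces without property (N), such as $\ell_p^2\oplus_2\ell_2$. The operator $B$ in Theorem 3.7 is a general maximal monotone operator, so the theorem also makes no claim about the subclasses in which $B$ is a normal cone or a subdifferential.
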